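\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\T}{\mathcal T}
\newcommand{\Kl}{\mathcal K_\lambda}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal kernels and the limits of the kernel method\\ for Positivstellens\"atze on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a polynomial of degree $d$ on $[-1,1]^n$. De Klerk and Vera bounded the error of its Schm\"udgen relaxation of degree $r$ by $\Theta^r_{n,d}$ times the $1$-norm of its Chebyshev coefficients. Here $\Theta^r_{n,d}$ is the error of the best kernel that maps nonnegative polynomials into the truncated pre-ordering. Products of Jackson kernels give $\Theta^r_{n,d}=O(\rho^2)$, where $\rho=nd/r$, and they asked for an estimate that does not come from such products. For $d\ge8$ and large $n$ we prove
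\[
c\min\{1,\rho^2,n^{1/3}\rho^4\}\le\Theta^r_{n,d}\le C\min\{1,\rho^2,n^2\rho^4\}
\]
with absolute constants. Thus Jackson kernels are optimal up to a constant for $r\le n^{7/6}d$, and an explicit kernel beats them for $r\gg n^2d$. We also show that the relaxation itself has error $O(\rho^3)$ in every dimension. In high dimension, therefore, no kernel bound gives its true rate.

\medskip\noindent\textbf{Keywords:} polynomial kernel method, semidefinite programming, Positivstellensatz, degree lower bounds
\end{abstract}

\section{Introduction}

Let $\T_r$ be the truncated pre-ordering of the hypercube $[-1,1]^n$. It consists of all sums of terms
\[
\sigma\prod_{i\in I}(1+x_i)\prod_{j\in J}(1-x_j)
\]
of degree at most $r$, with $\sigma$ a sum of squares. By Schm\"udgen's theorem \cite{Sch}, the semidefinite programming (SDP) bounds
\[
\hat f_{(r)}:=\sup\{t: f-t\in\T_r\}
\]
converge to the minimum $f_{\min}$ of a polynomial $f$ on the hypercube.

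The standard tool for estimating the speed of convergence is the polynomial kernel method \cite{FF,LS,BR,dKV}. Expand $f=\sum_\alpha f_\alpha T_\alpha$ in the Chebyshev basis and put $\|f\|_{1,T}=\sum_\alpha|f_\alpha|$. A kernel with coefficients $\lambda_\alpha$, where $\lambda_0=1$, acts by
\[
\Kl f=\sum_\alpha\lambda_\alpha f_\alpha T_\alpha .
\]
Let $\mathcal P_d$ be the cone of polynomials of degree at most $d$ that are nonnegative on the hypercube. We call $\lambda$ \emph{admissible} if $\Kl\mathcal P_d\subseteq\T_r$. De Klerk and Vera \cite{dKV} introduced the quantity
\[
\Theta^r_{n,d}:=\inf\Big\{\max_{|\alpha|_1\le d}|1-\lambda_\alpha| : \lambda\text{ admissible}\Big\},
\]
which is the best constant that the method can deliver. Throughout, $r\ge d$ and
\[
\rho:=nd/r .
\]

\begin{theorem}[De Klerk and Vera \cite{dKV}]\label{thm:dKV}
If $\deg f\le d$, then $f_{\min}-\hat f_{(r)}\le\Theta^r_{n,d}\|f\|_{1,T}$. Moreover, $\Theta^r_{n,d}\le\pi^2\rho^2$.
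\end{theorem}

The second bound is stated in \cite{dKV} for multiples $r$ of $n$, and extends to all $r$ by monotonicity. It comes from the product of univariate Jackson kernels, as in Laurent and Slot \cite{LS}. The key question left open in \cite[\S8]{dKV} is to express or bound $\Theta^r_{n,d}$ in terms of $r,n,d$ without such products.

For fixed $n$ and $d$, the rate $r^{-2}$ is no longer the best known. Zhao and Gan \cite{ZG} obtained the sharp rate $r^{-4}$ on the torus. The following result was announced with Lean certificates.

\begin{theorem}[Taveira Blomenhofer et al.\ \cite{Opt}]\label{thm:fixed}
Fix $n,d\ge4$. The largest error $f_{\min}-\hat f_{(r)}$ over $\deg f\le d$ and $\|f\|_{1,T}\le1$ has order $r^{-4}$ as $r\to\infty$, with constants depending on $n$ and $d$.
\end{theorem}

Taking all $\lambda_\alpha$ with $\alpha\neq0$ equal, and using equivalence of norms, one deduces that $\Theta^r_{n,d}$ also has order $r^{-4}$ for fixed $n,d\ge4$. This suggests that better kernels might replace $\rho^2$ by $\rho^4$ in Theorem \ref{thm:dKV}. We will see that they cannot.

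\subsection*{Contributions}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,n_0>0$ such that:
\begin{enumerate}
\item[(a)] $\Theta^r_{n,d}\ge c\min\{1,\rho^2,n^{1/3}\rho^4\}$ for all $n\ge n_0$ and $r\ge d\ge8$;
\item[(b)] $\Theta^r_{n,d}\le Cn^2\rho^4$ for all $n\ge1$ and $r\ge d\ge1$.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:dKV}, part (a) determines the optimal kernel constant up to an absolute factor in a wide range:
\[
\Theta^r_{n,d}\asymp\min\Big\{1,\frac{n^2d^2}{r^2}\Big\}\qquad(n\ge n_0,\ 8\le d\le r\le n^{7/6}d).
\]
For larger $r$ we obtain the exact order $d^4/r^4$ in $d$ and $r$, but the power of $n$ remains open.

Part (a) is not the classical saturation of positive operators. That phenomenon concerns pointwise nonnegative kernels and holds in every dimension. An admissible kernel need only preserve positivity in degree $d$, and part (b) shows that this extra freedom does remove saturation in low dimension. The obstruction in (a) is a property of high dimension. It is also a limitation of the method rather than of the SDP bounds:

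\begin{theorem}\label{thm:beyond}
There is an absolute constant $C$ such that $f_{\min}-\hat f_{(r)}\le C\rho^3\|f\|_{1,T}$ for all $n$, all $r\ge d$ and all $f$ of degree at most $d$.
\end{theorem}

For example, at $r\approx n^{7/6}d$ the worst-case error is $O(n^{-1/2})$, whereas $\Theta^r_{n,d}\asymp n^{-1/3}$.

Several earlier ideas enter the proofs. Part (a) uses the parity lower bound of Grigoriev \cite{Gri} and Schoenebeck \cite{Scho}, Kashin's almost Euclidean subspaces \cite{Kas}, and a comparison with a planted model in the spirit of pseudo-calibration \cite{BHK}. Rescaling a certificate near a point and truncating its Taylor series is a known route to degree lower bounds; compare \cite{BS}. Part (b) follows the scheme of Zhao and Gan \cite{ZG}, who average local fourth-order models against a squared kernel. Behind that scheme lies the inequality of Fefferman and Phong \cite{FP}. One constant in \cite{ZG} has since been made linear in the dimension \cite{PPT}; our local estimate, Lemma \ref{lem:cubic}, has an absolute constant. Smoothing as a source of squares goes back at least to Reznick \cite{Rez}, and Theorem \ref{thm:beyond} uses the familiar Gaussian rounding of second moments \cite{BKS}.

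\subsection*{Outline}
Section \ref{sec:prelim} collects notation and tools. Section \ref{sec:family} constructs the polynomials that defeat all kernels, and Section \ref{sec:lower} proves Theorem \ref{thm:main}(a). Section \ref{sec:key} contains the key lemma for the upper bound. The new kernel is given in Section \ref{sec:kernel}, and Theorem \ref{thm:beyond} is proved in Section \ref{sec:beyond}. Section \ref{sec:end} lists open questions.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Further notation}
We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms of vectors, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The inner product is $u\cdot v$. Scalar functions and all other products of vectors act coordinatewise. For $\xi\in\R^N$ we put $\av{\xi}=\frac1N\sum_j\xi_j$. The letters $c,C$ denote positive absolute constants that may change from line to line. The vector $\epsilon$ always consists of uniform signs, independent of each other and of everything else.

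One has $\Theta^r_{n,d}\le1$, by taking $\lambda_\alpha=0$ for $\alpha\ne0$. The quantity is nonincreasing in $r$. It is nondecreasing in $n$, since unused variables may be set to zero in a certificate.

The cone $\T_r$ is closed, because integration over the hypercube bounds the Gram matrices of a certificate. We also use the key lemma of \cite[\S3]{dKV}:
\begin{equation}\label{eq:keydKV}
1\pm T_\alpha\in\T_{|\alpha|_1}.
\end{equation}

\subsection{Chebyshev polynomials and angles}
For a polynomial $f$ put $f^\circ(\phi)=f(\cos\phi)$, $\phi\in\R^n$. Thus $T_\alpha^\circ(\phi)=\prod_i\cos(\alpha_i\phi_i)$.

\begin{lemma}\label{lem:dict}
(i) If $F\in\T_r$, then $F^\circ=\|g\|^2$ for a finite sum $g(\phi)=\sum_\alpha g_\alpha e^{i\alpha\cdot\phi}$ with vector coefficients and real frequencies satisfying $|\alpha|_1\le r/2$.

(ii) If $g$ is a trigonometric polynomial with integer frequencies $|\alpha|_1\le r/2$, then $\E|g(\epsilon\phi)|^2=F^\circ(\phi)$ for some $F\in\T_r$.
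\end{lemma}
\begin{proof}
For (i), use $1+\cos t=2\cos^2(t/2)$ and $1-\cos t=2\sin^2(t/2)$. For (ii), write $g=\sum_Ip_I(\cos\phi)\prod_{i\in I}\sin\phi_i$ with $\deg p_I+|I|\le r/2$. Then $F=\sum_I|p_I|^2\prod_{i\in I}(1-x_i^2)$.
\end{proof}

The next lemma says that an admissible kernel acts by adding noise.

\begin{lemma}\label{lem:noise}
If $\lambda$ is admissible, there is a finitely supported random vector $t$ such that $\lambda_\alpha=\E\,T^\circ_\alpha(t)$ for $|\alpha|_1\le d$. Consequently $(\Kl f)^\circ(\phi)=\E f^\circ(\phi+\epsilon t)$ whenever $\deg f\le d$.
\end{lemma}
\begin{proof}
The functional $f\mapsto(\Kl f)(1,\dots,1)$ is nonnegative on $\mathcal P_d$ and sends $1$ to $1$. By separation, it is a convex combination of evaluations at points $\cos t$ of the hypercube. The last assertion follows from $\E_\epsilon T^\circ_\alpha(\phi+\epsilon t)=T^\circ_\alpha(\phi)T^\circ_\alpha(t)$.
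\end{proof}

In particular $|\lambda_\alpha|\le1$. So the restriction $\lambda_\alpha\in[0,1]$ made in \cite{dKV} does not change $\Theta^r_{n,d}$.

\subsection{Tools from probability}
Let $Y$ be a function of independent uniform signs, and let $Y^{(l)}$ be obtained by flipping the $l$-th sign. The moment version of the Efron--Stein inequality \cite{BBLM} states that
\begin{equation}\label{eq:ES}
\|Y-\E Y\|_p\le C_p\Big\|\Big(\sum_l(Y-Y^{(l)})^2\Big)^{1/2}\Big\|_p\qquad(p\ge2).
\end{equation}
Only $p\le16$ is needed, so we treat $C_p$ as an absolute constant.

\begin{lemma}\label{lem:kashin}
There is an absolute integer $\kappa$ with the following property. For every $N$ and $B=\kappa N$, some $2N\times B$ matrix $A_0$ with entries $\pm B^{-1/2}$ satisfies
\[
|A_0^\top u|\le2|u|,\qquad |A_0^\top u|_1\ge\tfrac12\sqrt B\,|u|\qquad(u\in\R^{2N}).
\]
\end{lemma}
\begin{proof}
Choose the signs at random and fix a unit vector $u$. The coordinates of $\sqrt BA_0^\top u$ are independent and subgaussian, with variance $1$. By Khintchine's inequality their mean absolute value is at least $1/\sqrt2$. Hence $|A_0^\top u|\le1.5$ and $|A_0^\top u|_1\ge0.7\sqrt B$, except with probability $2e^{-cB}$. For large $\kappa$ this holds simultaneously on a $\frac1{10}$-net of $21^{2N}$ unit vectors, which gives the claim.
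\end{proof}

Let $\mathcal E$ be a list of triples $e=(e_1,e_2,e_3)$ of distinct indices in $[N]$, and let $b=(b_e)$ be signs. We write $\sigma^e=\sigma_{e_1}\sigma_{e_2}\sigma_{e_3}$ and
\[
S_b(\xi^1,\xi^2,\xi^3)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}b_e\,\xi^1_{e_1}\xi^2_{e_2}\xi^3_{e_3}.
\]

\begin{proposition}\label{prop:xor}
There is an absolute $\gamma>0$ such that the following holds for all large $N$, with $k=\lceil\gamma N\rceil$. There are a list $\mathcal E$ of at least $N$ triples, in which each index occurs at most $10^5$ times, signs $b$, and a linear functional $\pE$ on the real functions of $\sigma\in\{\pm1\}^N$, such that:
\begin{enumerate}
\item[(i)] $S_b\le\frac12$ on all triples of sign vectors;
\item[(ii)] $\pE p^2\ge0$ if $\deg p\le k$, and $|\pE F|\le2^{N/2}\max|F|$ for all $F$;
\item[(iii)] $\pE1=\pE[b_e\sigma^e]=\pE[b_e\sigma^e\,b_{e'}\sigma^{e'}]=1$ for all $e,e'\in\mathcal E$.
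\end{enumerate}
\end{proposition}
\begin{proof}
Choose $100N$ triples and signs independently and uniformly. The theorem of Grigoriev and Schoenebeck \cite{Gri,Scho} gives, with probability $1-o(1)$, a functional in degree $2k$ that is nonnegative on squares and has $\pE1=\pE[b_e\sigma^e]=1$. Since $\pE(1-b_e\sigma^e)^2=0$, the Cauchy--Schwarz inequality gives (iii). It also gives $|\pE\sigma^I|\le1$ for $|I|\le2k$. Extend $\pE$ by zero to the other multilinear monomials. Then (ii) follows from Parseval's identity.

By Hoeffding's inequality, the unnormalized trilinear sum is at most $25N$ on all sign vectors, except with probability $8^Ne^{-25N/8}=o(1)$. Delete all triples containing an index that occurs more than $10^5$ times. By Markov's inequality the expected number deleted is at most $0.9N$. So with probability at least $0.9$, at most $10N$ are deleted, and then $S_b\le35/90$.
\end{proof}

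\section{A family of nonnegative polynomials}\label{sec:family}

We encode the parity instance at a small scale $\delta$ in variables $\xi$. Further variables $\eta$ serve only to measure the noise added by a kernel. With their help we build a quartic $Q$ that the noise leaves almost unchanged, so that $Q$ can be given a large weight at little cost.

Let $Y=(\xi^1,\eta^1,\xi^2,\eta^2,\xi^3,\eta^3)\in(\R^N)^6$ and $0<\delta\le1$. Define
\begin{align*}
v(Y)&=\sum_{l=1}^3\av{(\eta^l)^2},\\
J(\xi,\eta)&=\av{\xi^4}-6\av{\xi^2}\av{\eta^2}+3\av{\eta^2}^2-2\delta^2\big(\av{\xi^2}-\av{\eta^2}\big)+\delta^4,\\
Q_b(Y)&=\Lambda\sum_{l=1}^3J(\xi^l,\eta^l)+\delta^4-\delta\,S_b(\xi^1,\xi^2,\xi^3).
\end{align*}
Here $\mathcal E$ is the list from Proposition \ref{prop:xor}, and $b$ is any vector of signs.

\begin{lemma}\label{lem:nonneg}
There are absolute constants $\Lambda$ and $C_1$ with the following property. If $S_b\le\frac12$ on sign vectors and $0<\beta\le\delta^{-2}$, then
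\[
\Phi_b:=(C_1+1)v+\beta Q_b+\beta^3Q_b^2-\tfrac18\beta\delta^4
\]
is nonnegative on $\R^{6N}$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:Qlow}
Q_b\ge\tfrac18\delta^4-C_1v^2 .
\end{equation}
By homogeneity assume $\delta=1$, and put $w=\sum_l\av{((\xi^l)^2-1)^2}$.

Round each coordinate of $\xi^1,\xi^2,\xi^3$ to its sign. If a number $x$ moves by $t$, then $t^2+t^4\le2(x^2-1)^2$. A product of three coordinates changes by at most $(1+t)^3-1\le\frac14+C(t^2+t^4)$, where $t$ is the largest of the three moves. Each index lies in boundedly many triples, so $S_b\le\frac34+Cw$.

Since $\av{(\xi^l)^2}\le1+\sqrt w$, we also have
\[
\sum_lJ(\xi^l,\eta^l)\ge w-6v(1+\sqrt w)\ge\tfrac12w-6v-18v^2 .
\]
For large $\Lambda$ this gives $Q_b\ge\frac14-6\Lambda v-18\Lambda v^2\ge\frac18-C_1v^2$, which proves \eqref{eq:Qlow}.

Now let $\delta$ be general. If $v\le1/\beta$, then \eqref{eq:Qlow} gives $\beta Q_b\ge\frac18\beta\delta^4-C_1v$, so $\Phi_b\ge0$. If $v\ge1/\beta$, use $\beta Q_b+\beta^3Q_b^2\ge-1/(4\beta)$ and $\beta\delta^4\le1/\beta$.
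\end{proof}

\section{A lower bound for all kernels}\label{sec:lower}

By monotonicity in $n$ and $r$, it suffices to prove Theorem \ref{thm:main}(a) when $n=3B=3\kappa N$ is large and $\rho$ is below a small absolute constant. Put
\[
q=\lfloor d/8\rfloor,\qquad m=\frac r{qn},\qquad\delta=\frac{c_0}m,\qquad\beta=\min\{\delta^{-2},n^{1/3}\}.
\]
The constant $c_0>0$ will be chosen in Lemma \ref{lem:pos}, in terms of $\kappa$ and $\gamma$ only. Note that $c_0\rho/16\le\delta\le c_0\rho/8$.

Let $A=\operatorname{diag}(A_0,A_0,A_0)$, a $6N\times n$ matrix. The inequalities of Lemma \ref{lem:kashin} hold for $A$ as well, and they imply $|A^\top u|\ge|u|/2$. Hence $A^+=A^\top(AA^\top)^{-1}$ has norm at most $2$. Let $P=I-A^+A$ be the orthogonal projection onto $\ker A$.

Fix an admissible $\lambda$ and put $\theta=\max_\alpha|1-\lambda_\alpha|$. With $t$ as in Lemma \ref{lem:noise}, set
\[
h=qt,\qquad\tau=\frac1n\sum_i(1-\cos h_i)\in[0,2].
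\]
Since $\E\cos h_i$ is one of the coefficients $\lambda_\alpha$, we have $\E\tau\le\theta$. For any signs $b$ define
\[
F_b(\psi)=\E_{h,\epsilon}\,\Phi_b\big(A\sin(\psi+\epsilon h)\big)\qquad(\psi\in\R^n).
\]

Suppose that $S_b\le\frac12$ on sign vectors. Then $f(x)=\Phi_b(A\,T_q(x))$ lies in $\mathcal P_d$, by Lemma \ref{lem:nonneg}. Substituting $\phi_i=(\pi/2-\psi_i)/q$ in $(\Kl f)^\circ$ gives $F_b(\psi)$. So admissibility and Lemma \ref{lem:dict}(i) yield
\begin{equation}\label{eq:Fsos}
F_b(\psi)=\Big\|\sum_\alpha g_\alpha e^{i\alpha\cdot\psi}\Big\|^2,\qquad|\alpha|_1\le\tfrac12mn .
\end{equation}

Let $z$ be an independent Gaussian vector with law $N(0,m^{-2}I_n)$. For $\sigma\in\R^N$ put
\[
y(\sigma)=\delta(\sigma,0,\sigma,0,\sigma,0),\qquad G_b(\sigma)=\E_zF_b\big(A^+y(\sigma)+Pz\big).
\]
We show that $G_b$ is close to a sum of squares of degree $2k$, and that it is negative on average for a planted instance unless $\theta$ is large.

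\subsection{Approximate positivity}
Averaging over $z$ has the following purpose. It replaces the bound on $|\alpha|_1$ in \eqref{eq:Fsos} by a much stronger Euclidean bound on the frequencies that interact.

\begin{lemma}\label{lem:pos}
Let $c_0$ be small enough and $n$ large enough. If $S_b\le\frac12$ on sign vectors and $D\in\{\pm1\}^N$, then $\pE_\sigma G_b(D\sigma)\ge-(\delta^4+\theta)$.
\end{lemma}
\begin{proof}
\emph{Growth.} Let $\psi=A^+y(\sigma)+Pz$ and $X=\sin(\psi+\epsilon h)$. The $\eta$-components of $A\psi=y(\sigma)$ vanish, so $v(AX)\le4|X-\psi|^2$. Moreover
\[
|X-\sin\psi|^2\le2n\tau,\qquad|\sin\psi-\psi|\le|\psi|^2,\qquad|X|\le\sqrt n .
\]
Since $|Q_b(AX)|\le C(\delta^4+|X|^4)$ and $\beta^3\le n$, we obtain
\begin{equation}\label{eq:growth}
0\le F_b(\psi)\le n^C(\delta^4+\theta+|\psi|^4).
\end{equation}

\emph{Restricting the frequencies.} Let $\chi_0^2$ be the density of $z$. For the unitary Fourier transform, $\hat\chi_0^2$ is the density of $N(0,\frac14m^2I_n)$. Fix a smooth function $\vartheta$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define $\chi_1$ by
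\[
\hat\chi_1(\omega)=\hat\chi_0(\omega)\,\vartheta\big(|\omega|/(m\sqrt n)\big).
\]
The Gaussian mass of $\{|\omega|\ge2m\sqrt n\}$ is at most $e^{-6n}$. Applying Plancherel's theorem to $\hat\chi_0-\hat\chi_1$ and to its Laplacian gives, for large $n$,
\begin{equation}\label{eq:tail}
\int(1+m^4|z|^4)\,|\chi_0-\chi_1|^2\,dz\le e^{-2n}.
\end{equation}

For each $\omega$, let $\alpha(\omega)$ be the first frequency in \eqref{eq:Fsos} with $\hat\chi_1(\omega-P\alpha)\ne0$, if there is one. Define an entire function $W$ of $\sigma$, with values in a Hilbert space $L^2(d\omega)$, by
\[
W(\sigma)(\omega)=\sum_\alpha g_\alpha\,\hat\chi_1(\omega-P\alpha)\,e^{i(\alpha-\alpha(\omega))\cdot A^+y(\sigma)}.
\]
For real $\sigma$, Plancherel's theorem gives
\[
\|W(\sigma)\|^2=\int F_b\big(A^+y(\sigma)+Pz\big)|\chi_1(z)|^2dz .
\]
From now on $\sigma$ is a sign vector. By \eqref{eq:growth}, \eqref{eq:tail} and the triangle inequality, there is a number $H$ with $H^2=n^C(\delta^4+\theta)$ such that for all real $s$
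\begin{equation}\label{eq:WG}
\sqrt{G_b(s\sigma)}\le H(1+s^2),\qquad\Big|\sqrt{G_b(s\sigma)}-\|W(s\sigma)\|\Big|\le e^{-n}H(1+s^2).
\end{equation}

Let $a=\alpha-\alpha(\omega)$ occur in a nonzero term of $W$. Then $|a|_1\le mn$ and $|Pa|\le6m\sqrt n$, so $|a-Pa|_1\le7mn$. Write $a-Pa=A^\top u$. Lemma \ref{lem:kashin} gives $|u|\le14mn/\sqrt B$. Therefore
\[
|a\cdot A^+y(\sigma)|=|u\cdot y(\sigma)|\le14mn\,\delta\sqrt{3N/B}=42\sqrt{3\kappa}\,c_0N=:\Omega .
\]

\emph{Truncation.} The function $e^{i\Omega s}W(s\sigma)/(s+i)^2$ is bounded and holomorphic in the upper half-plane. By \eqref{eq:WG} its norm is at most $2H$ on the real line, hence throughout that half-plane. The lower half-plane is symmetric. Thus
\[
\|W(s\sigma)\|\le2H(1+|s|)^2e^{\Omega|s|}\qquad(s\in\mathbb C).
\]
Let $W_k$ be the Taylor polynomial of $W$ of degree $k=\lceil\gamma N\rceil$. Put $s_0=N/\Omega$, a constant that is large when $c_0$ is small. Cauchy's estimates on $|s|=s_0$ give
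\[
\|W(\sigma)-W_k(\sigma)\|\le16He^Ns_0^{1-k}\le2^{-N}H,
\]
once $c_0$ is small in terms of $\kappa$ and $\gamma$. With \eqref{eq:WG} this yields
\[
\big|G_b(\sigma)-\|W_k(\sigma)\|^2\big|\le21\cdot2^{-N}H^2
\]
for all sign vectors. Now $\|W_k(D\sigma)\|^2$ is a sum of squares of real polynomials of degree at most $k$ in $\sigma$. Proposition \ref{prop:xor}(ii) gives $\pE G_b(D\sigma)\ge-21\cdot2^{-N/2}H^2$, which proves the lemma for large $n$.
\end{proof}

\subsection{The planted instance}
From here on $c_0$ is fixed, and it counts as an absolute constant.

\begin{lemma}\label{lem:planted}
Let $D$ be uniform in $\{\pm1\}^N$, and let $b(D)_e=D^e$. Then
\[
\E_DG_{b(D)}(D)\le C(\theta+\delta^4+\beta\delta^5)-\tfrac18\beta\delta^4 .
\]
\end{lemma}
\begin{proof}
We fix $h$ and prove the bound with $\tau$ in place of $\theta$; averaging over $h$ then gives the lemma. Write $Q=Q_{b(D)}$, $\psi=A^+y(D)+Pz$, $X=\sin(\psi+\epsilon h)$ and $Y=AX$. Note that $A\psi=y(D)$ and $Q(y(D))=0$.

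\emph{Step 1: linear forms.} We claim that for all $u\in\R^n$ and $2\le p\le8$,
\begin{equation}\label{eq:lin}
\|u\cdot\psi\|_{2p}\le C\delta|u|,\qquad\|u\cdot(\sin\psi-\psi)\|_p\le C\delta^2|u|.
\end{equation}
Replace each Gaussian coordinate by a normalized sum of independent signs, and pass to the limit at the end. Then $\psi=\delta MZ$, where $Z$ is a vector of independent signs and $M$ has operator norm at most $C$. The first bound is immediate from \eqref{eq:ES}.

For the second, let $V=u\cdot(\sin\psi-\psi)$, which has mean zero. Taylor's formula gives
\[
|V-V^{(l)}|\le2\delta\big|\big(M^\top(u(\cos\psi-1))\big)_l\big|+2\delta^2\sum_i|u_i|M_{il}^2 .
\]
The matrix $(M_{il}^2)$ has bounded row and column sums, hence bounded operator norm. Therefore
\[
\sum_l(V-V^{(l)})^2\le C\delta^2\sum_iu_i^2\psi_i^2+C\delta^4|u|^2 ,
\]
and \eqref{eq:ES} proves the claim.

Now write $X=\bar X+\epsilon a$, where $\bar X=\sin\psi\cos h$ and $a=\cos\psi\sin h$. Put $\bar Y=A\bar X$. We have $a_i^2\le\sin^2h_i\le1$ and $\sum_i\sin^2h_i\le2n\tau$. Also
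\[
\bar X-\psi=\cos h\,(\sin\psi-\psi)-(1-\cos h)\psi .
\]
The entries of $A$ are at most $B^{-1/2}$ in absolute value. So \eqref{eq:lin} and Khintchine's inequality give, for $p\le8$,
\begin{equation}\label{eq:moments}
\|u\cdot\bar X\|_p\le C\delta|u|,\quad\|\bar Y_j-y(D)_j\|_p\le C(\delta^2+\delta\sqrt\tau),\quad\|Y_j-\bar Y_j\|_p\le C\sqrt\tau .
\end{equation}
In particular $\E v(Y)\le C(\delta^4+\tau)$.

The polynomial $Q$ is a combination of monomials of degree four in $(Y,\delta)$, and the absolute values of its coefficients have a bounded sum. H\"older's inequality and $Q(y(D))=0$ thus give
\[
\|Q(\bar Y)\|_2\le C(\delta^5+\delta^4\sqrt\tau).
\]

\emph{Step 2: the mean over $\epsilon$.} Condition on $D$ and $z$. The three blocks of $Y$ are independent and $S_b$ is trilinear, so $\E_\epsilon S_b(Y)=S_b(\bar Y)$.

Consider one block $(\xi,\eta)$, and let sums over $i$ run over its $B$ variables. All entries of $A_0$ have the same absolute value. Hence all $2N$ coordinates of $(\xi-\bar\xi,\eta-\bar\eta)$ have the same variance $s=\frac1B\sum_ia_i^2$. They are symmetric, so
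\begin{gather*}
\E_\epsilon\av{\xi^2}=\av{\bar\xi^2}+s,\qquad\E_\epsilon\av{\eta^2}=\av{\bar\eta^2}+s,\\
\E_\epsilon\av{\xi^4}=\av{\bar\xi^4}+6s\av{\bar\xi^2}+3s^2-2B^{-2}\sum_ia_i^4 .
\end{gather*}
On substituting these into $J$, every term containing $s$ cancels:
\[
\E_\epsilon J(\xi,\eta)=J(\bar\xi,\bar\eta)-2B^{-2}\sum_ia_i^4-6\Cov_\epsilon\big(\av{\xi^2},\av{\eta^2}\big)+3\Var_\epsilon\av{\eta^2}.
\]
Each of $\av{\xi^2}$ and $\av{\eta^2}$ has the form $N^{-1}X^\top\Gamma X$, with $\Gamma$ a fixed symmetric matrix of norm at most $4$. Its variance over $\epsilon$ is
\[
\frac4{N^2}\sum_ia_i^2(\Gamma\bar X)_i^2+\frac2{N^2}\sum_{i\ne j}a_i^2a_j^2\Gamma_{ij}^2\le\frac C{N^2}\sum_i\sin^2h_i\,\big(1+(\Gamma\bar X)_i^2\big).
\]
By \eqref{eq:moments} the right side has $L^2$ norm at most $C\tau/n$. We conclude that
\begin{equation}\label{eq:mean}
\|\E_\epsilon Q(Y)\|_2\le C(\delta^5+\delta^4\sqrt\tau+\tau/n).
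\end{equation}

\emph{Step 3: the variance over $\epsilon$.} Let $Y_{[p]}$ be the average of $|Y_j|^p$ over $j$. Each index lies in boundedly many triples, so direct differentiation gives
\[
|\nabla Q(Y)|^2\le\frac CN\big(\delta^6+Y_{[6]}\big),
\]
and, for $|w|_\infty\le2$,
\[
|Q(Y+w)-Q(Y)-\nabla Q(Y)\cdot w|\le C|w|_\infty^2\big(1+Y_{[2]}\big).
\]
Flipping $\epsilon_i$ changes $Y$ by $\pm2a_i$ times the $i$-th column of $A$. Hence
\[
\sum_i(Q-Q^{(i)})^2\le C|A^\top\nabla Q(Y)|^2+C\big(1+Y_{[2]}\big)^2B^{-2}\sum_i\sin^4h_i .
\]
By \eqref{eq:ES} and \eqref{eq:moments},
\begin{equation}\label{eq:var}
\E\Var_\epsilon Q(Y)\le C(\delta^6+\tau)/n .
\end{equation}

\emph{Step 4.} Combining the bound on $\E v$ with \eqref{eq:mean} and \eqref{eq:var} gives
\begin{align*}
\E\Phi_{b(D)}(Y)+\tfrac18\beta\delta^4\le{}&C(\delta^4+\tau)+C\beta\big(\delta^5+\delta^4\sqrt\tau+\tau/n\big)\\
&+C\beta^3\big(\delta^{10}+\delta^8\tau+(\delta^6+\tau)/n\big).
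\end{align*}
Since $\beta\delta^2\le1$ and $\beta^3\le n$, the right side is at most $C(\tau+\delta^4+\beta\delta^5)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}(a)}
\begin{proof}
Let $b$ and $\pE$ be as in Proposition \ref{prop:xor}, and put $b^D_e=b_eD^e$. Each $S_{b^D}$ is at most $\frac12$ on sign vectors. So Lemma \ref{lem:pos} gives
\[
\pE_\sigma\,\E_D\,G_{b^D}(D\sigma)\ge-(\delta^4+\theta).
\]
For fixed $\sigma$, substitute $D\sigma$ for $D$ in the inner average. It becomes $\E_DG_{b'}(D)$, where $b'_e=(b_e\sigma^e)D^e$. Now $G_{b'}(D)$ is a polynomial of degree at most two in the numbers $b_e\sigma^e$, with coefficients independent of $\sigma$. By Proposition \ref{prop:xor}(iii), applying $\pE$ replaces each of these numbers by $1$.

The left side therefore equals $\E_DG_{b(D)}(D)$. Lemma \ref{lem:planted} yields
\[
\tfrac18\beta\delta^4\le C(\theta+\delta^4+\beta\delta^5).
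\]
When $\rho$ is small and $n$ is large, $\delta$ is small and $\beta$ is large, so the last two terms can be absorbed. Thus
\[
\theta\ge c\beta\delta^4=c\min\{\delta^2,n^{1/3}\delta^4\},
\]
and $\delta\ge c_0\rho/16$ completes the proof.
\end{proof}

\section{A key lemma for the upper bounds}\label{sec:key}

The notation of Sections \ref{sec:family} and \ref{sec:lower} is no longer in force. Assume $\rho\le\frac18$, and put
\[
m=\frac r{8n}\ge d,\qquad R_0=\frac{\sqrt n}m .
\]
Fix a real, even Schwartz function $\chi$ on $\R$ with $\int\chi^2=1$ and Fourier transform supported in $[-1,1]$. Put $\chi_m(z)=\prod_i\sqrt m\,\chi(mz_i)$, and let $z$ be a random vector with density $\chi_m^2$.

Call a linear functional $E$ on $\R[h]$, $h\in\R^n$, \emph{$m$-positive} if
\begin{equation}\label{eq:mpos}
E\big[\E_z\Psi(h,h+z)\big]\ge0
\end{equation}
for every polynomial $\Psi(h,w)$ that is a sum of squares in $h$ for each fixed $w$. Such an $E$ is nonnegative on squares. Evaluation at $0$ is $m$-positive. By adding a small multiple of it and rescaling, we may assume $E[1]=1$ when proving linear inequalities for $E$.

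Let $L$ be a linear functional on the polynomials of degree at most $r$ that is nonnegative on $\T_r$. Write $d\phi$ for the uniform probability measure on the torus $\mathbb T^n$. There is a trigonometric polynomial $\ell$, even in each variable, with $L(F)=\int_{\mathbb T^n}\ell F^\circ d\phi$. We localize $L$ at $y\in\mathbb T^n$ by setting
\[
E_y[p]=\E_z\big[\ell(y+z)\,p(z)\big].
\]
For a family of polynomials $p_y$ of bounded degree, continuous in $y$, a change of variables gives
\begin{equation}\label{eq:avg}
\int_{\mathbb T^n}E_y[p_y]\,dy=\int_{\mathbb T^n}\ell(\phi)\,\E_z\big[p_{\phi-z}(z)\big]\,d\phi .
\end{equation}

\begin{lemma}\label{lem:local}
Each $E_y$ is $m$-positive.
\end{lemma}
\begin{proof}
Let $G$ be a Schwartz function with spectrum in $[-2m,2m]^n$, and put $g_\omega(\phi)=\sum_{\alpha\in\mathbb Z^n}\hat G(\omega+\alpha)e^{i\alpha\cdot\phi}$. Expanding $\ell$ in its Fourier series gives
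\[
\int_{\R^n}\ell\,|G|^2=\int_{[0,1)^n}\int_{\mathbb T^n}\ell\,|g_\omega|^2\,d\phi\,d\omega .
\]
The frequencies of $g_\omega$ satisfy $|\alpha|_1\le3mn\le r/2$. As $\ell$ is even in each variable, Lemma \ref{lem:dict}(ii) shows that this integral is nonnegative. The same holds for translates of $\ell$.

The left side of \eqref{eq:mpos} equals
\[
\iint\ell(y+h)\,\chi_m(h)^2\chi_m(w-h)^2\,\Psi(h,w)\,dh\,dw .
\]
For fixed $w$ the inner integral is a sum of integrals of the above type, since multiplication by a polynomial does not enlarge the spectrum.
\end{proof}

\begin{lemma}\label{lem:cubic}
Let $E$ be $m$-positive. Let $p$ have degree at most three and satisfy $p(h)+|h|^4\ge0$ on $\R^n$. Then
\[
E\big[p+C(R_0^4+|h|^6/R_0^2)\big]\ge0 .
\]
\end{lemma}
\begin{proof}
Assume $E[1]=1$ and put $R^2=\max\{R_0^2,E|h|^2\}$. Let $\nu\ge0$ be the infimum of $(p+|h|^4)/(R^2-|h|^2)$ over $|h|<R$. Then
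\[
\tilde p=p+|h|^4-\nu(R^2-|h|^2)
\]
is nonnegative on $\R^n$ and has a zero $h_*$ with $|h_*|\le R$. Also $E[p+|h|^4]\ge E\tilde p$.

In the variable $u=h-h_*$ we have $\tilde p=q_0(u)+k(u)+|u|^4$, where $q_0$ is a nonnegative quadratic form and $k$ is a cubic form. Put $q=q_0+R^2|u|^2$. Nonnegativity of $\tilde p$ on lines through $h_*$ gives
\begin{equation}\label{eq:disc}
|k(u)|\le2\sqrt{q(u)}\,|u|^2 .
\end{equation}

For $j\ge0$, let $V_j$ be the sum of the eigenspaces of $q$ with eigenvalues in $[4^jR^2,4^{j+1}R^2)$. Write $u_j$, $u_{>j}$, $u_{<j}$ for the corresponding projections of $u$. We use the letter $k$ also for the symmetric trilinear form of $k$.

Take unit vectors $x\in\bigoplus_{i\ge j}V_i$ and $x',x''\in\bigoplus_{i\le j}V_i$. Then $q(x'),q(x'')\le4q(x)$. The polarization identity
\[
6k(x,x',x'')=\E\big[\epsilon_1\epsilon_2\epsilon_3\,k(\epsilon_1x+\epsilon_2x'+\epsilon_3x'')\big]
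\]
and \eqref{eq:disc} give $|k(x,x',x'')|\le15\sqrt{q(x)}$.

Define
\[
k_w(u)=\sum_j\Big[k(6u_{>j}+3u_j,\,u_j,\,w_{<j})+k(3u_{>j}+u_j,\,u_j,\,w_j)\Big].
\]
This is linear in $w$ and quadratic in $u$. Grouping the terms $k(u_a,u_b,u_c)$ by the median of $a,b,c$ shows that $k_u(u)=k(u)$. Moreover $|u_j|\le\min\{|u|,2^{-j}\sqrt{q(u)}/R\}$. Bounding this minimum by the geometric mean and summing over $j$, we get
\[
|k_w(u)|\le C\sqrt{q(u)}\,|w|\sum_j|u_j|\le Cq(u)^{3/4}\Big(\frac{|w|^4|u|^2}{R^2}\Big)^{1/4}\le q(u)+C\frac{|w|^4|u|^2}{R^2}.
\]
So for each $w$, the quadratic form $q(u)+k_w(u)+C|w|^4|u|^2/R^2$ is a sum of squares. Apply \eqref{eq:mpos} with $w=u+z$. Since $\E z=0$, we obtain
\[
E[q+k]\ge-CR^{-2}E\big[|u|^2\,\E_z|u+z|^4\big].
\]
Here $\E_z|u+z|^4$ is a polynomial in $|u|^2$ whose coefficients are bounded by those of $C(R^2+|u|^2)^2$. Hence $E\tilde p\ge-CR^{-2}E(R^2+|u|^2)^3$.

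The polynomial $3(R^2+|h|^2)-(R^2+|u|^2)$ is a sum of squares. So is any polynomial in $|h|^2$ that is nonnegative on $\R^n$. These two facts give
\[
R^{-2}E(R^2+|u|^2)^3\le C\big(R^4+E|h|^6/R_0^2\big).
\]
Finally, $R^4\le R_0^4+E|h|^4$ and $E|h|^4\le R_0^4+E|h|^6/R_0^2$. The lemma follows.
\end{proof}

\section{A kernel of fourth order}\label{sec:kernel}

To obtain a linear operator, we must control Taylor remainders by an average of $f$ rather than by a norm. Let $Z=\cos\phi$ with $\phi$ uniform on $\mathbb T^n$, and let $t$ be an independent standard Cauchy variable. Put $\zeta=tZ/d$.

\begin{lemma}\label{lem:taylor}
Let $f\in\mathcal P_d$, $g=f^\circ$ and $\bar g(y)=\E g(y+\zeta)$. The cubic Taylor polynomial $p_y(h)$ of $g(y+h)$ satisfies
\[
p_y(h)+Cd^4\,\bar g(y)\,|h|^4\ge0\qquad(h\in\R^n).
\]
\end{lemma}
\begin{proof}
Let $\pi_j(h)$ be the $j$-th derivative of $s\mapsto g(y+sh)$ at $0$. It is a form of degree $j$ in $h$.

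For fixed $Z$, the function $u(s)=g(y+sZ/d)$ is nonnegative and has spectrum in $[-1,1]$. Hence $u=u*\varphi$ for a fixed Schwartz function $\varphi$ with spectrum in $[-2,2]$. Two integrations by parts give $|\varphi^{(j)}(s)|\le C3^j/(1+s^2)$. Therefore $|u^{(j)}(0)|\le C3^j\,\E_tu(t)$, and
\[
\E|\pi_j(Z)|\le C(3d)^j\,\bar g(y).
\]

The Poisson operator of radius $3^{-1/2}$ is a contraction from $L^2(\mathbb T)$ to $L^4(\mathbb T)$ \cite{Wei}. Tensorizing gives $\|\pi_j(Z)\|_4\le3^{j/2}\|\pi_j(Z)\|_2$. By H\"older's inequality, $\|\pi_j(Z)\|_2\le3^j\|\pi_j(Z)\|_1$.

The monomial coefficients of $\pi_j$ are $2^j$ times certain Fourier coefficients of $\pi_j(\cos\phi)$. So Parseval and Cauchy--Schwarz yield
\[
|\pi_j(h)|\le2^j|h|^j\|\pi_j(Z)\|_2\le C(18d|h|)^j\,\bar g(y).
\]
If $d|h|\le1$, then $p_y(h)\ge-\sum_{j\ge4}|\pi_j(h)|/j!\ge-C(d|h|)^4\bar g(y)$. If $d|h|\ge1$, then $|p_y(h)|\le C(d|h|)^3\bar g(y)$. The lemma follows in both cases.
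\end{proof}

For a large absolute constant $C_2$, define
\begin{align*}
a_\alpha&=\E\Big[e^{-i\alpha\cdot z}\sum_{l=0}^3\frac{(i\alpha\cdot z)^l}{l!}\Big],\\
b_\alpha&=C_2d^4\,\E\Big[\big(R_0^4+|z|^6/R_0^2\big)e^{i\alpha\cdot(\zeta-z)}\Big].
\end{align*}
Both numbers are real and unchanged by sign changes of the $\alpha_i$, and $a_0=1$. Our kernel is
\begin{equation}\label{eq:kernel}
\lambda_\alpha=\frac{a_\alpha+b_\alpha}{1+b_0}\qquad(|\alpha|_1\le d).
\end{equation}

\subsection*{Proof of Theorem \ref{thm:main}(b)}
\begin{proof}
Since $\Theta^r_{n,d}\le1$, we may assume $\rho\le\frac18$. Let $f\in\mathcal P_d$, and let $L$ be nonnegative on $\T_r$. Lemmas \ref{lem:local}, \ref{lem:cubic} and \ref{lem:taylor} give
\[
E_y\big[p_y+C_2d^4\,\bar g(y)\,(R_0^4+|h|^6/R_0^2)\big]\ge0\qquad\text{for every }y .
\]
Integrate over $y$ and use \eqref{eq:avg}. The map
\[
g\mapsto\E_z\big[p_{\phi-z}(z)+C_2d^4\,\bar g(\phi-z)(R_0^4+|z|^6/R_0^2)\big]
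\]
is linear, and it multiplies $e^{i\alpha\cdot\phi}$ by $a_\alpha+b_\alpha$. Hence $L(\Kl f)\ge0$. As $\T_r$ is closed, $\Kl f\in\T_r$. So \eqref{eq:kernel} is admissible.

Finally,
\[
|1-a_\alpha|\le\E|\alpha\cdot z|^4\le C(d/m)^4\le C\rho^4,\qquad|b_\alpha|\le b_0\le Cd^4R_0^4\le Cn^2\rho^4 .
\]
Thus $|1-\lambda_\alpha|\le|1-a_\alpha|+2b_0\le Cn^2\rho^4$.
\end{proof}

\section{An error bound beyond all kernels}\label{sec:beyond}

The next argument adds a correction that depends nonlinearly on $f$. This is how it escapes Theorem \ref{thm:main}(a).

\subsection*{Proof of Theorem \ref{thm:beyond}}
\begin{proof}
By \eqref{eq:keydKV} the error is at most $2\|f\|_{1,T}$, so assume $\rho\le\frac18$. Let $L$ be nonnegative on $\T_r$. Write
\[
g=f^\circ-f_{\min}=\sum_\alpha c_\alpha e^{i\alpha\cdot\phi},\qquad\sum_{\alpha\ne0}|c_\alpha|\le\|f\|_{1,T}.
\]
Now let $p_y$ be the \emph{quadratic} Taylor polynomial of $g$ at $y$. Put $w_i=d^2\sum_\alpha|c_\alpha||\alpha_i|$, so that $\sum_iw_i\le d^3\|f\|_{1,T}$. Jensen's inequality gives $|\alpha\cdot h|^3\le d^2\sum_i|\alpha_i||h_i|^3$. Since $g\ge0$, it follows that
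\[
p_y(h)\ge-\sum_iw_i|h_i|^3\ge-\sum_iw_i(m^{-3}+mh_i^4).
\]

Let $E$ be $m$-positive with $E[1]=1$. There is a Gaussian vector $\xi$ with the same moments as $E$ up to order two. It satisfies $\E\xi_i^4\le3(Eh_i^2)^2\le3Eh_i^4$, and $Ep_y=\E p_y(\xi)$. Consequently
\[
E_y\Big[p_y+\sum_iw_i(m^{-3}+3mh_i^4)\Big]\ge0\qquad\text{for every }y .
\]
Integrating with \eqref{eq:avg} gives
\[
L\Big(\sum_\alpha a'_\alpha f_\alpha T_\alpha-f_{\min}\Big)\ge-C(d/m)^3\|f\|_{1,T}\,L(1),
\]
where $a'_\alpha$ is defined like $a_\alpha$, with the sum stopped at $l=2$. We have $|1-a'_\alpha|\le\E|\alpha\cdot z|^3\le C\rho^3$. Also $|L(T_\alpha)|\le L(1)$, by \eqref{eq:keydKV}. Thus $L(f-f_{\min}+C\rho^3\|f\|_{1,T})\ge0$ for every such $L$, and this polynomial lies in $\T_r$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For $n\ge n_0$ and $d\ge8$, our results give the following picture, up to absolute constants:
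\[
\begin{array}{ll}
\Theta^r_{n,d}\asymp1&\text{if }r\le nd,\\[3pt]
\Theta^r_{n,d}\asymp n^2d^2/r^2&\text{if }nd\le r\le n^{7/6}d,\\[3pt]
n^{13/3}d^4/r^4\lesssim\Theta^r_{n,d}\lesssim\min\{n^2d^2/r^2,\ n^6d^4/r^4\}&\text{if }r\ge n^{7/6}d .
\end{array}
\]
Products of Jackson kernels thus stop being optimal somewhere between $r=n^{7/6}d$ and $r\approx n^2d$. We have not located this transition, and our lower bound does not cover $d<8$.

The lower bound also applies to kernels that map $\mathcal P_d$ into Putinar's truncated quadratic module, since that cone is contained in $\T_r$. It does not cover operators that fail to be diagonal in the Chebyshev basis. It would be interesting to know whether some such operator, for instance one built from the squared kernels of \cite{GKV}, can beat $\rho^2$ uniformly in $n$.

Finally, the SDP bound on $\Theta^r_{n,d}$ in \cite[\S7]{dKV} searches among pointwise nonnegative kernels. By Fej\'er's inequality, such a kernel of degree $r$ has $\lambda_{(1,0,\dots,0)}\le\cos(\pi/(r+2))$. That bound therefore cannot decay faster than $r^{-2}$, and for large $r$ the kernel \eqref{eq:kernel} must change sign.

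\end{document}
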